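\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\T}{\intercal}
\newcommand{\toW}{\xrightarrow{W_2}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
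\newtheorem{hypothesis}{Hypothesis}

\title{\textbf{State evolution in structured PCA,\\
and how to prove it with one rotation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does approximate message passing (AMP) have Gaussian iterates when the
noise is only rotationally invariant? We give a short answer for the BAMP
algorithm of Barbier, Camilli, Mondelli and S\'aenz, and prove their state
evolution theorem in full without using any other state evolution result.
We first sample the predicted trajectory, and then build a noise matrix that
fits it. The eigenbasis of this matrix is a rotation between two explicit,
nearly orthonormal families of vectors. A symmetry argument shows that it is
exactly Haar distributed. The remaining ingredients are the law of large
numbers, Gaussian integration by parts and the equation defining the
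R-transform. Singular covariances need no separate treatment, and no
combinatorics of free cumulants is involved.
\end{abstract}

\part{Main part}

\section{Introduction}

State evolution reduces a high-dimensional iterative algorithm to a recursion
on a few scalar random variables. For rotationally invariant matrices this
recursion involves all the free cumulants of the spectrum. It was predicted
by Opper, \c{C}akmak and Winther \cite{OCW} and proved by Fan \cite{Fan}.
Barbier, Camilli, Mondelli and S\'aenz \cite{BCMS} studied the spiked model
\begin{equation}\label{model}
\bY=\frac{\lambda}{N}\bX^*\bX^{*\T}+\bZ,\qquad \bZ=\bO^\T\bD\bO,
\end{equation}
with $\bO$ Haar distributed and $\bD$ diagonal. They introduced BAMP, an AMP
that multiplies by a polynomial of $\bY$. Their main theorem
\cite[Theorem 1]{BCMS} is the state evolution of this algorithm, and it is
the result we reprove. The Bayes-optimality of BAMP is stated there as a
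conjecture and is not our subject.

The proof in \cite{BCMS} compares BAMP with an auxiliary AMP driven by $\bZ$
and then invokes \cite[Theorem 2.3]{ZWF}, an extension of Fan's theorem. Most
of the difficulty lies in that citation. Following the conditioning technique
of \cite{Bol,BM,RSF,Tak}, Fan computes the law of each new iterate given the
past. The induction tracks the inner products between the iterates and their
images under all powers of $\bZ$. It is closed by combinatorial identities
for ``partial moments'', and a further argument removes a non-degeneracy
assumption.

Two other routes have appeared since. Liu and Ma \cite{LM} simplify the
algebra, and also treat generalizations of BAMP, by reducing to orthogonal
AMP \cite{MP}. They obtain the state evolution of the latter, in probability,
from \cite{DSL}, so the probabilistic part is again imported. Gorini, Jones,
Kunisky and Pesenti \cite{GJKP} rederive Fan's recursion for polynomial
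denoisers as part of a general theory of diagram expansions, with Weingarten
calculus supplying the input for Haar matrices.

Our proof never computes the law of an iterate given the past. We write down
two families of vectors, one in the basis of the signal and one in the
eigenbasis of the noise. Both are entrywise functions of independent Gaussian
vectors and of $(\bD,\bu^1,\bX^*)$, where $\bu^1$ is the initialization, so
the law of large numbers gives all their inner products at once. A rotation
from the first family to the second is Haar distributed, and under it the
predicted trajectory solves the BAMP equations up to a vanishing error.

Several ideas are borrowed. Coupling the matrix to the predicted trajectory
and concluding by Lipschitz stability is the strategy of Reeves \cite{Ree}
for Gaussian matrices. Lemma~\ref{lem:haar} is a version of the sequential
construction of a Haar matrix in Lu's Householder Dice \cite{Lu}; see
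\cite{CYFCL} for a Gram--Schmidt form. The splitting of an iterate into a
linear part and a residual comes from \cite{MP,DSL}. Lemma~\ref{lem:R} is in
substance due to \cite{LM}, who use a recursion for free cumulants. We derive
it from the generating function of the free Appell polynomials \cite{Ans},
which \c{C}akmak and Opper \cite{CO} have combined with Householder Dice to
study a linear iteration. Our contribution is the construction of the two
families, which replaces the inductive asymptotic analysis. All three lemmas
that we use are proved below.

\paragraph{Organization.}
Section~\ref{sec:setting} states the theorem and Section~\ref{sec:methods}
explains the construction. Sections~\ref{sec:tools} and~\ref{sec:proofs}
contain the complete proof.

\paragraph{Notations.}
Bold letters denote objects whose size grows with $N$, and
$\langle\ba,\bb\rangle:=\ba^\T\bb/N$. All limits are almost sure as
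$N\to\infty$. We write $\toW$ for Wasserstein-2 convergence of the joint
empirical law of the entries of finitely many vectors. This is equivalent to
weak convergence together with convergence of second moments. It is also
equivalent to convergence of the averages of all continuous functions of at
most quadratic growth \cite[Definition 6.8 and Theorem 6.9]{Vil}. It is
preserved by Lipschitz maps.

We write $\ba\approx\bb$ if $\|\ba-\bb\|^2/N\to0$. This relation is preserved
by entrywise Lipschitz maps and by matrices of bounded operator norm, and it
does not change $W_2$ limits.

On a list $\ba=(\ba^s)_s$ of vectors of $\R^N$, a non-bold matrix acts by
$(M\ba)^r=\sum_sM_{rs}\ba^s$, while an $N\times N$ matrix acts on each
$\ba^s$. The two actions commute. If $P(x)=\sum_kM_kx^k$, then
$P(\bD)\ba:=\sum_kM_k\bD^k\ba$.

\section{Setting and main result}\label{sec:setting}

Fix $\lambda\ge0$ and a polynomial $J(x)=\sum_{i=1}^Kc_ix^i$. Starting from
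$\bu^1\in\R^N$, BAMP computes
\begin{equation}\label{bamp}
\bff^t=J(\bY)\bu^t-\sum_{j\le t}\mathsf c_{t,j}\bu^j,\qquad
\bu^{t+1}=g_{t+1}(\bff^t),\qquad t\ge1.
\end{equation}
The denoisers $g_{t+1}:\R\to\R$ are $\mathcal C^1$ and Lipschitz, and act
entrywise.

\begin{hypothesis}\label{hyp}
The matrix $\bO$ is Haar distributed on the orthogonal group and independent
of $(\bD,\bu^1,\bX^*)$. Almost surely, $\|\bD\|_{\rm op}$ stays bounded, the
empirical law of the diagonal entries of $\bD$ converges weakly to a fixed
law with density $\rho$, and $(\bu^1,\bX^*)\toW(U_1,X^*)$.
\end{hypothesis}

This is the setting of \cite{BCMS}, where the bound on $\|\bD\|_{\rm op}$ is
phrased as a support bounded uniformly in $N$. Their further conditions
(the form of the prior, unit second moments, and $\E[X^*U_1]>0$) will not be
needed.

Let $D\sim\rho$. Its free cumulants $(\kappa_j)_{j\ge1}$ are the coefficients
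of the R-transform $R(w)=\sum_{j\ge0}\kappa_{j+1}w^j$. This is the formal
power series determined by
\begin{equation}\label{defR}
\E\,\frac{1}{1-w(D-R(w))}=1,
\end{equation}
which is the usual relation $\mathcal G(R(w)+1/w)=w$ for the Cauchy transform
$\mathcal G$ of $\rho$ \cite[Lecture 12]{NS}.

\subsection{The Onsager coefficients and the scalar recursion}

We recall the recursion of \cite{BCMS} in matrix notation. It takes $K$ steps
per iteration of BAMP, and builds Gaussian variables $\tilde Z_s$ together
with variables
\[
\tilde U_s=h_s(\tilde Z_1,\dots,\tilde Z_{s-1},U_1,X^*),\qquad \tilde U_1=U_1 .
\]
Given $\tilde U_1,\dots,\tilde U_n$, set for $r,s\le n$
\[
\tilde\mu_s=\lambda\E[X^*\tilde U_s],\qquad
\Delta_{rs}=\E[\tilde U_r\tilde U_s],\qquad
\Phi_{rs}=\E[\partial_{\tilde Z_s}h_r],
\]
and
\begin{equation}\label{BSigma}
B=\sum_{j\ge0}\kappa_{j+1}\Phi^j,\qquad
\Sigma=\sum_{i,j\ge0}\kappa_{i+j+2}\,\Phi^i\Delta(\Phi^\T)^j .
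\end{equation}
Since $\Phi$ is strictly lower triangular, the sums are finite, and the
entries already computed do not change when $n$ increases. Let
$\tilde Z=(\tilde Z_s)_{s\le n}\sim\mathcal N(0,\Sigma)$ be independent of
$(U_1,X^*)$; we will check that $\Sigma\succeq0$. Put
\begin{equation}\label{defYF}
\tilde Y_s=\tilde Z_s+\tilde\mu_sX^*+\sum_{r\le s}B_{sr}\tilde U_r,\qquad
F_t=\mu_tX^*+\sum_{j\le Kt}\theta_{t,j}\tilde Z_j,\qquad
U_{t+1}=g_{t+1}(F_t).
\end{equation}
The recursion continues with $\tilde U_{n+1}=\tilde Y_n$ if $K\nmid n$, and
with $\tilde U_{n+1}=U_{t+1}$ if $n=Kt$. In particular every $h_s$ is
$\mathcal C^1$ and Lipschitz.

It remains to specify $\theta_{t,j}$, $\mathsf c_{t,j}$ and $\mu_t$. For
$s=K(t-1)+1$ let $(\alpha_{sj},\beta_{sj},\gamma_s)=(0,\delta_{tj},0)$, and
define
\begin{gather*}
\tau_{sj}=\big((I+B\alpha)_{sj},\ (B\beta)_{sj},\ (\tilde\mu+B\gamma)_s\big),\\
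(\alpha_{s+1,j},\beta_{s+1,j},\gamma_{s+1})=\tau_{sj}\ \text{ if }K\nmid s,
\qquad
(\theta_{t,j},\mathsf c_{t,j},\mu_t)=\sum_{i\le K}c_i\,\tau_{K(t-1)+i,\,j}.
\end{gather*}
These arrays only record repeated substitution in \eqref{defYF}. Induction on
the row index gives $\tilde U=\alpha\tilde Z+\beta U+\gamma X^*$ and
$\tilde Y=(I+B\alpha)\tilde Z+B\beta U+(\tilde\mu+B\gamma)X^*$, where
$U=(U_j)_j$. Hence
\begin{equation}\label{book}
\sum_{i\le K}c_i\,\tilde Y_{K(t-1)+i}=F_t+\sum_{j\le t}\mathsf c_{t,j}U_j ,
\end{equation}
identically as functions of $(\tilde Z,U_1,X^*)$. We use nothing else about
these coefficients.

\subsection{Result: state evolution of BAMP}

\begin{theorem}[{\cite[Theorem 1]{BCMS}}]\label{thm}
Under Hypothesis~\ref{hyp}, for every $t\ge1$ the iterates \eqref{bamp}
satisfy, almost surely,
\[
(\bu^1,\dots,\bu^{t+1},\bff^1,\dots,\bff^t,\bX^*)\toW
(U_1,\dots,U_{t+1},F_1,\dots,F_t,X^*).
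\]
In particular, for every $\psi:\R^{2t+2}\to\R$ with
$|\psi(x)-\psi(y)|\le C(1+\|x\|+\|y\|)\|x-y\|$,
\[
\frac1N\sum_{i\le N}\psi(u^1_i,\dots,u^{t+1}_i,f^1_i,\dots,f^t_i,X^*_i)
\longrightarrow\E\,\psi(U_1,\dots,U_{t+1},F_1,\dots,F_t,X^*).
\]
\end{theorem}

Neither $\Delta$ nor $\Sigma$ is assumed invertible, and the models for
different $N$ may depend on each other in any way.

\section{Methods}\label{sec:methods}

The iteration \eqref{bamp} is Lipschitz, so it is enough to exhibit an
approximate solution with the right empirical law. The next statement
supplies one.

\begin{proposition}[The predicted trajectory fits the noise]\label{prop}
For every $n$, the matrix $\Sigma$ in \eqref{BSigma} is positive
semidefinite. Moreover, on an extension of the probability space there is a
list $\tilde\bz=(\tilde\bz^s)_{s\le n}$ such that, with
$\tilde\bu^s:=h_s(\tilde\bz^1,\dots,\tilde\bz^{s-1},\bu^1,\bX^*)$,
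\begin{equation}\label{fit}
(\tilde\bz,\bu^1,\bX^*)\toW(\tilde Z,U_1,X^*)
\qquad\text{and}\qquad
\bZ\tilde\bu\approx\tilde\bz+B\tilde\bu .
\end{equation}
\end{proposition}

To see what $\bO$ has to do, introduce the matrix polynomials
\begin{equation}\label{PQ}
Q(x)=\big(I-\Phi(xI-B)\big)^{-1}=\sum_{j=0}^{n-1}\Phi^j(xI-B)^j,\qquad
P(x)=(xI-B)Q(x).
\end{equation}
They are lower triangular, have degree at most $n$, and satisfy
\begin{equation}\label{PQid}
Q(x)=I+\Phi P(x),\qquad xQ(x)=P(x)+BQ(x).
\end{equation}
Suppose that $\bO$ sends the residuals $\tilde\bu-\Phi\tilde\bz$ to some list
$\boldsymbol\zeta$, and sends $\tilde\bz$ to $P(\bD)\boldsymbol\zeta$. Then
it sends $\tilde\bu$ to $Q(\bD)\boldsymbol\zeta$, and the second identity in
\eqref{PQid} becomes $\bZ\tilde\bu=\tilde\bz+B\tilde\bu$.

We will take both $\tilde\bz$ and $\boldsymbol\zeta$ Gaussian. A rotation can
do this job only if the inner products on the two sides agree. That is
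exactly what the formulas \eqref{BSigma} ensure (Lemma~\ref{lem:R}). After
orthonormalization, each pair of vectors to be matched consists of a new
Gaussian vector and a function of earlier ones. This makes the rotation Haar
distributed (Lemma~\ref{lem:haar}).

\part{Proofs}

\section{Three elementary lemmas}\label{sec:tools}

\subsection{An identity for the R-transform}

\begin{lemma}\label{lem:R}
Let $\Phi,\Delta$ be $n\times n$ matrices with $\Phi$ strictly lower
triangular. Define $B,\Sigma,P$ by \eqref{BSigma} and \eqref{PQ}. Then
\[
\E P(D)=0,\qquad
\E\big[P(D)(\Delta-\Phi\Sigma\Phi^\T)P(D)^\T\big]=\Sigma .
\]
\end{lemma}

\begin{proof}
Let $q_w=(1-w(D-R(w)))^{-1}$ and $p_w=(D-R(w))q_w$. These are formal series
in $w$ whose coefficients are polynomials in $D$. Since $q_w=1+wp_w$,
equation \eqref{defR} says that $\E p_w=0$. Substituting the nilpotent matrix
$\Phi$ for $w$ gives the first claim.

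Let $C=\E[p_wp_y]\in\R[[w,y]]$. From $Dq_w=p_w+R(w)q_w$ we get
\[
\E[Dq_wq_y]=yC+R(w)(1+wyC).
\]
The left side and $C$ are symmetric in $w,y$, so
$(w-y)C=(R(w)-R(y))(1+wyC)$. Cancelling $w-y$ gives
\[
C\,(1-wyS)=S,\qquad\text{where}\quad
S=\frac{R(w)-R(y)}{w-y}=\sum_{i,j\ge0}\kappa_{i+j+2}w^iy^j .
\]
Substitute for $w$ and $y$ the commuting nilpotent operators $M\mapsto\Phi M$
and $M\mapsto M\Phi^\T$, and apply both sides to $\Delta$. Here $S$ sends
$\Delta$ to $\Sigma$, and $C$ sends $M$ to $\E[P(D)MP(D)^\T]$. This is the
second claim.
\end{proof}

\subsection{A rotation between two families of vectors}

For $m<N$, let $\hat\ba^1,\dots,\hat\ba^m$ be the unit vectors obtained from
$\ba^1,\dots,\ba^m\in\R^N$ by Gram--Schmidt. If $\ba^j$ lies in the span of
$\hat\ba^1,\dots,\hat\ba^{j-1}$, we use in its place the first coordinate
vector outside that span.

\begin{lemma}\label{lem:haar}
Let $(\ba^j,\bb^j)_{j\le m}$ be pairs of random vectors of $\R^N$, adapted to
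a filtration $\cF_0\subset\dots\subset\cF_m$. Suppose that for each $j$, one
of $\ba^j,\bb^j$ is $\cF_{j-1}$-measurable and the other is standard Gaussian
and independent of $\cF_{j-1}$. Given $\cF_m$, draw $\bO$ uniformly among the
orthogonal matrices with $\bO\hat\ba^j=\hat\bb^j$ for all $j\le m$. Then
$\bO$ is Haar distributed and independent of $\cF_0$.
\end{lemma}

\begin{proof}
Let $\cO_j$ be the set of orthogonal matrices sending $\hat\ba^i$ to
$\hat\bb^i$ for all $i\le j$. In orthonormal bases extending these two
families, its elements are the matrices ${\rm diag}(I_j,\bH)$ with $\bH$
orthogonal. Its uniform law $\nu_j$ corresponds to a Haar distributed $\bH$.
By uniqueness of Haar measure, $\nu_j$ is the only probability on $\cO_j$
invariant under left multiplication by the orthogonal matrices fixing
$\hat\bb^1,\dots,\hat\bb^j$. It is also the only one invariant under right
multiplication by those fixing $\hat\ba^1,\dots,\hat\ba^j$.

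Condition on $\cF_{j-1}$ and suppose that $\bb^j$ is the Gaussian vector. Let
$\bH$ be an orthogonal matrix fixing $\hat\bb^1,\dots,\hat\bb^{j-1}$.
Replacing $\bb^j$ by $\bH\bb^j$ preserves its law, and almost surely replaces
$\hat\bb^j$ by $\bH\hat\bb^j$ and $\nu_j$ by its left translate under $\bH$.
Thus $\E[\nu_j\mid\cF_{j-1}]$ is a left invariant probability on $\cO_{j-1}$,
so it equals $\nu_{j-1}$. If $\ba^j$ is the Gaussian vector, the same holds
by right invariance. Hence the law of $\bO$ given $\cF_0$ is
$\E[\nu_m\mid\cF_0]=\nu_0$, the Haar measure.
\end{proof}

\subsection{A law of large numbers}

\begin{lemma}\label{lem:lln}
Fix $m$. For each $N$, let $\bg=(\bg^s)_{s\le m}$ be independent standard
Gaussian vectors, independent of $(\bD,\bu^1,\bX^*)$. Whatever the dependence
between different values of $N$, for every polynomial $p$ we have
\[
\langle\bg^r,p(\bD)\bg^s\rangle\to\delta_{rs}\,\E p(D),\qquad
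(\bg,\bu^1,\bX^*)\toW(G,U_1,X^*),
\]
where $G\sim\mathcal N(0,I_m)$ is independent of $(U_1,X^*)$.
\end{lemma}

\begin{proof}
Consider $N$ variables which, given $(\bD,\bu^1,\bX^*)$, are independent and
centered, with fourth moments bounded by a constant. Their average has fourth
moment $O(N^{-2})$, so it tends to $0$ by Borel--Cantelli.

Apply this to
$p(D_i)(g^r_ig^s_i-\delta_{rs})\mathbf 1\{\|\bD\|_{\rm op}\le M\}$ for each
integer $M$, where $D_i$ are the diagonal entries of $\bD$. Since
$N^{-1}\sum_ip(D_i)\to\E p(D)$, the first limit follows.

Apply it next to $\psi(g_i,u^1_i,X^*_i)-\bar\psi(u^1_i,X^*_i)$, where $\psi$
is bounded and continuous, and so is $\bar\psi(u,x):=\E\psi(G,u,x)$. The
average of $\bar\psi$ tends to $\E\psi(G,U_1,X^*)$. Letting $\psi$ range over
a countable convergence-determining class gives weak convergence. The second
moments converge by Hypothesis~\ref{hyp} and the first limit with $p=1$.
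\end{proof}

\section{Proofs for BAMP}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop}}

\noindent\underline{Step 1: the residuals.}
Suppose the scalar recursion is well defined up to $\tilde U_n$, and set
$V=\tilde U-\Phi\tilde Z$. The variable $V_s$ is a Lipschitz function of
$(\tilde Z_1,\dots,\tilde Z_{s-1},U_1,X^*)$. Let $G$ be any real variable
such that $(G,\tilde Z_1,\dots,\tilde Z_{n-1})$ is a centered Gaussian vector
independent of $(U_1,X^*)$. Gaussian integration by parts, which is valid for
singular covariances too, gives
$\E[G\tilde U_s]=\sum_{r<s}\Phi_{sr}\E[G\tilde Z_r]$. That is,
\begin{equation}\label{stein}
\E[GV]=0 .
\end{equation}
Taking $G=\tilde Z_r$ for $r<n$ shows that
$\E[VV^\T]=\Delta-\Phi\Sigma\Phi^\T$. By Lemma~\ref{lem:R},
\begin{equation}\label{cov}
\Sigma=\E\big[P(D)\,\E[VV^\T]\,P(D)^\T\big]\succeq0 .
\end{equation}
So the recursion can be continued, and it is well defined for every $n$.

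\medskip
\noindent\underline{Step 2: orthonormal coordinates.}
Apply Gram--Schmidt in $L^2$ to $V_1,\dots,V_n$, skipping each $V_s$ that
lies in the span of its predecessors. Let $\cI$ be the set of indices kept.
We obtain orthonormal variables $A_0=(A_0^s)_{s\in\cI}$, where $A_0^s$ is a
linear combination of $V_1,\dots,V_s$, and a matrix $L\in\R^{n\times\cI}$
such that
\begin{equation}\label{VL}
V=LA_0\ \text{ a.s.},\qquad L_{rs}=0\ \text{ for }s>r .
\end{equation}

Let $\pi_0=1,\pi_1,\pi_2,\dots$ be the orthonormal polynomials of $\rho$,
which exist because $\rho$ is a compactly supported density. Since
$\E P(D)=0$, we can write $P=\sum_{k=1}^nP_k\pi_k$ with lower triangular
matrices $P_k$. Then \eqref{cov} reads $\Sigma=\sum_kP_kLL^\T P_k^\T$.
Without changing the law of $(\tilde Z,U_1,X^*)$, we may therefore take
\begin{equation}\label{Zrep}
\tilde Z=\sum_{k=1}^nP_kLA_k ,
\end{equation}
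where the $A_k^s$, for $s\in\cI$ and $1\le k\le n$, are independent standard
Gaussians, independent of $(U_1,X^*)$. Two properties follow.
\begin{itemize}
\item[(a)] By \eqref{stein}, the whole family
$(A_k^s)_{s\in\cI,\,0\le k\le n}$ is orthonormal in $L^2$.
\item[(b)] By triangularity, $\tilde Z_r$ involves only the $A_k^s$ with
$s\le r$. Hence there are Lipschitz functions $\phi_s$ with
$A_0^s=\phi_s\big((A_k^r)_{r<s,\,k\ge1},U_1,X^*\big)$.
\end{itemize}

\noindent\underline{Step 3: the rotation.}
Fix $N>n(n+1)$. For $s\in\cI$ and $1\le k\le n$, let $\ba_k^s$ and $\bxi^s$
be independent standard Gaussian vectors of $\R^N$, independent of
$\cF_0:=\sigma(\bD,\bu^1,\bX^*)$. Define
\[
\ba_0^s=\phi_s\big((\ba_k^r)_{r<s,\,k\ge1},\bu^1,\bX^*\big),\qquad
\bb_k^s=\pi_k(\bD)\bxi^s\quad(0\le k\le n).
\]
List the pairs $(\ba_k^s,\bb_k^s)$ by increasing $s$, and for each $s$ in the
order
\[
\big(\ba_0^s,\ \underline{\bxi^s}\big),\quad
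\big(\underline{\ba_1^s},\ \pi_1(\bD)\bxi^s\big),\quad\dots,\quad
\big(\underline{\ba_n^s},\ \pi_n(\bD)\bxi^s\big).
\]
In each pair the underlined vector is a new Gaussian. The other one is
determined by $\cF_0$ and the earlier underlined vectors. So
Lemma~\ref{lem:haar} gives a Haar matrix $\bO$, independent of $\cF_0$, with
$\bO\hat\ba_k^s=\hat\bb_k^s$ for all $s,k$.

The quadruple $(\bO,\bD,\bu^1,\bX^*)$ has the same law as in the model. We
can thus take $\bO$ to be the matrix in \eqref{model}: for each $N$, start
from the model's quadruple and draw the Gaussian vectors from their
conditional law given it. This may correlate different values of $N$, which
Lemma~\ref{lem:lln} allows.

\medskip
\noindent\underline{Step 4: the limit.}
Set $\tilde\bz=\sum_{k=1}^nP_kL\ba_k$, where $\ba_k=(\ba_k^s)_{s\in\cI}$.
The vectors $\tilde\bz,\tilde\bu,\ba_0$ are obtained from
$(\ba_1,\dots,\ba_n,\bu^1,\bX^*)$ by the same Lipschitz maps as their scalar
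counterparts. By Lemma~\ref{lem:lln}, all these vectors converge jointly in
$W_2$ to those counterparts. This proves the first part of \eqref{fit}.
Together with \eqref{VL}, it also gives
\begin{equation}\label{res}
\tilde\bu\approx L\ba_0+\Phi\tilde\bz .
\end{equation}
By (a) and by the first limit of Lemma~\ref{lem:lln}, respectively,
\[
\langle\ba_k^r,\ba_l^s\rangle\to\delta_{rs}\delta_{kl},\qquad
\langle\bb_k^r,\bb_l^s\rangle\to\delta_{rs}\E[\pi_k(D)\pi_l(D)]
=\delta_{rs}\delta_{kl}.
\]
Gram--Schmidt coefficients are continuous functions of the Gram matrix near
the identity. Hence $\sqrt N\hat\ba_k^s\approx\ba_k^s$ and
$\sqrt N\hat\bb_k^s\approx\bb_k^s$, so that
$\bO\ba_k\approx\pi_k(\bD)\bxi$ for $0\le k\le n$. With \eqref{res} and
\eqref{PQid}, this yields
\[
\bO\tilde\bz\approx P(\bD)L\bxi,\qquad
\bO\tilde\bu\approx\big(I+\Phi P(\bD)\big)L\bxi=Q(\bD)L\bxi .
\]
Since $\|\bD\|_{\rm op}$ is bounded, the second identity in \eqref{PQid}
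gives
\[
\bD\bO\tilde\bu\approx\big(P(\bD)+BQ(\bD)\big)L\bxi
\approx\bO(\tilde\bz+B\tilde\bu).
\]
Multiplying by $\bO^\T$ proves the second part of \eqref{fit}. \qed

\subsection{Proof of Theorem~\ref{thm}}

Apply Proposition~\ref{prop} with $n=Kt$. Evaluate the Lipschitz functions
defining $\tilde Y_s$, $F_j$ and $U_j$ entrywise at
$(\tilde\bz,\bu^1,\bX^*)$, and call the results $\tilde\by^s$, $\bar\bff^j$
and $\bar\bu^j$. By the first part of \eqref{fit},
\begin{equation}\label{ideal}
(\bar\bu^1,\dots,\bar\bu^{t+1},\bar\bff^1,\dots,\bar\bff^t,\bX^*)\toW
(U_1,\dots,U_{t+1},F_1,\dots,F_t,X^*),
\end{equation}
and $\lambda\langle\bX^*,\tilde\bu^s\rangle\to\tilde\mu_s$. The second part
then gives, for $s\le n$,
\[
\bY\tilde\bu^s=\lambda\langle\bX^*,\tilde\bu^s\rangle\bX^*+\bZ\tilde\bu^s
\approx\tilde\by^s .
\]
Recall that $\bar\bu^j=\tilde\bu^{K(j-1)+1}$, and that
$\tilde\by^s=\tilde\bu^{s+1}$ when $K\nmid s$. As $\|\bY\|_{\rm op}$ is
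bounded, iterating gives $\bY^i\bar\bu^j\approx\tilde\by^{K(j-1)+i}$ for
$i\le K$ and $j\le t$. By \eqref{book},
\[
\bar\bff^j\approx J(\bY)\bar\bu^j-\sum_{l\le j}\mathsf c_{j,l}\bar\bu^l,
\qquad\bar\bu^{j+1}=g_{j+1}(\bar\bff^j),\qquad\bar\bu^1=\bu^1 .
\]
Compare this with \eqref{bamp}. If $\bu^l\approx\bar\bu^l$ for all $l\le j$,
then $\bff^j\approx\bar\bff^j$ because $\|J(\bY)\|_{\rm op}$ is bounded, and
$\bu^{j+1}\approx\bar\bu^{j+1}$ because $g_{j+1}$ is Lipschitz. By induction
the bars can be removed in \eqref{ideal}, which is the theorem. \qed

\medskip
We end with two remarks. First, the last induction is unchanged if the
algorithm uses estimates converging almost surely to the $\mathsf c_{t,j}$.
Second, the proof of Proposition~\ref{prop} uses nothing about the $h_s$
except that they are $\mathcal C^1$ and Lipschitz. Under
Hypothesis~\ref{hyp}, the same induction therefore gives the state evolution
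of Fan's symmetric AMP \cite{Fan}, with Onsager matrix $B$, for all such
denoisers.

\end{document}
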